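\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\x{{\bf x}}
\def\bb{{\boldsymbol\beta}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}_p}
\def\V{\mathcal{V}}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\err{\mathrm{err}}
\def\kov{\kappa_{\rm ov}}

\title{\LARGE\bf Positive and Unlabeled Data: Separation, Sample Size, and a Sharp Threshold for Double Exponential Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double exponential tilting model (DETM) of Liu et al.\ (2024) yields root-$N$ inference from positive and unlabeled data even when the labeled positives are biased.
We determine how much data the model needs when the classes are well separated.
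We consider log-concave designs with a growing separation parameter $t$, a subexponential number of features, $e^{\kappa t+o(t)}$ labeled observations, and an unlabeled sample that is at least as large and also of exponential size.
We find a critical exponent $\kappa^\ast$.
For $\kappa<\kappa^\ast$, no procedure that is valid throughout the DETM can learn the mixture proportion or the classifier, even up to label switching.
For $\kappa>\kappa^\ast$, the maximum empirical likelihood estimator learns both up to label switching, and an interval with finite-sample coverage over the whole model shrinks to a point.
For normal classes with a common covariance and equal sample sizes, $\kappa^\ast=0$ exactly when the source mean lies on the segment joining the two class means, and moving the classes apart can increase $\kappa^\ast$ without bound.
In the simulation design of Liu et al., extended to $p$ features of which a fraction $\tau\in(0,1/2]$ is shifted, the critical common sample size is $\exp\{\tau(1-\tau)p/2+o(p)\}$.
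An exponentially larger unlabeled sample does not remove the need for exponentially many labels in that design.
\end{abstract}

\section{Introduction}

\subsection{Positive and Unlabeled Data}

In positive and unlabeled (PU) data, one sample is known to contain only positive cases, and a second sample mixes positive and negative cases whose labels are hidden \citep{bekker2020}.
The labeled positives are often unlike the hidden ones, so three populations are involved.
Their relative position varies from one application to another.

\paragraph{The Source at One End}
In a contaminated case-control study, the diagnosed patients tend to be the severe cases.
The undiagnosed patients then lie between them and the healthy controls.

\paragraph{The Source in the Middle}
In the mobile phone application of \citet{liu2024}, the labeled phones come from an intermediate price range.
The unlabeled positives are cheaper, and the negatives are more expensive.

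\medskip
We will see that these two arrangements call for very different amounts of data.

\subsection{Notation and Motivations}

We observe independent samples $\x_1,\dots,\x_n\sim F$ and $\x_{n+1},\dots,\x_N\sim G$ in $\R^p$, where $N=n+m$ and $m\geq n$.
Here $F$ is the source distribution, and the target distribution is $G=\pi_1G_1+\pi_2G_2$ with $\pi_1=\pi\in(0,1)$ and $\pi_2=1-\pi$.
The double exponential tilting model (DETM) of \citet{liu2024} leaves $F$ unspecified and requires
\begin{equation}\label{eq:detm}
dG_k(\x)=\exp(\alpha_k+\x\trans\bb_k)\,dF(\x),\qquad k=1,2.
\end{equation}
Let $\M$ be the set of all such models $\vartheta=(F,G_1,G_2,\pi)$.
Because the two labels can be switched, we study the minority proportion $\omega=\pi\wedge(1-\pi)$.
For the same reason, $\err_\vartheta(\mathcal C)$ denotes the target misclassification probability of a classifier $\mathcal C$ under the better of its two labelings.
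We write $\wedge$ and $\vee$ for minimum and maximum, $u^+=u\vee0$, and $u^-=(-u)^+$.

For a fixed regular $\vartheta$, \citet{liu2024} prove asymptotic normality of the maximum empirical likelihood estimator (MELE), chi-square limits for likelihood ratios, and an $O_p(N^{-1/2})$ bound for the estimated posterior.
These results leave open how large $N$ has to be.
Their Remark~3 recommends that both target classes overlap with the source, but does not say how much overlap is needed, or whether a different method could do with less.
We answer both questions, on the exponential scale, for well-separated log-concave classes.

\subsection{Related Work and Challenges}

Tilting models for PU data have since been extended to open-set label shift \citep{liu2025} and to block additive density ratios (arXiv:2612.47769).
The emphasis there is on identifiability and estimation, rather than on the cost of separation.
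\citet{coudray2023} prove minimax bounds for PU classification when the labeling propensity is available to the learner.
In the DETM, that propensity has to be learned.

The closest results that we know of concern normalizing constants.
\citet{chatterjee2018} show that importance sampling typically needs a sample size exponential in the Kullback--Leibler divergence, and \citet{block2026} give a general characterization.
When both distributions are sampled, the relevant quantity is their overlap \citep{meng1996}.
\citet{micaletto2026} proves finite-sample upper and lower bounds in terms of overlaps, for any number of distributions and an unknown base measure.
For two unit normals at distance $d$, the required sample size is about $\exp(d^2/8)$.

In our notation, these works estimate $\alpha_k$ when the slopes and the origin of every observation are known.
They give no lower bound for $\pi$, which may be learnable when $\alpha_1$ and $\alpha_2$ are not.
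They give no upper bound either, because one unlabeled class can conceal the other.
In fact, the threshold found here lies below all three pairwise overlap exponents in some designs and above all three in others.
The main difficulty is that the competing models need not be close to the truth in the parameter space, so a local expansion of the likelihood does not find them.

\subsection{Our Contributions and Overview}

For the separated log-concave designs of Section~\ref{sec:design}, and always up to label switching, we obtain the following results.
\begin{itemize}
\item Below a critical exponent, we construct a second DETM whose data are asymptotically indistinguishable from those of the design, but whose mixture proportion and classifier are different.
\item Above the same exponent, the MELE is consistent and an interval valid over all of $\M$ shrinks to a point. Thus no procedure that is valid throughout the DETM improves on the exponent of the MELE.
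\item For normal classes with a common covariance, we evaluate the exponent in closed form in several configurations, including the simulation design of \citet{liu2024} in growing dimension.
\end{itemize}

Section~\ref{sec:model} describes the designs, and Section~\ref{sec:estimation} defines the estimator and the interval.
Section~\ref{sec:theory} states the threshold, which Section~\ref{sec:normal} evaluates for normal classes.
Section~\ref{sec:conclusion} discusses what remains open.
The proofs are in the supplementary materials that follow the main text.

\section{Model}\label{sec:model}

\subsection{An Unknown Source Can Hide a Class}\label{sec:hide}

Take $F=N(0,1)$, $G_1=N(a,1)$, and $G_2=N(a+d,1)$ with $a,d>0$.
The entire mixture $G$ is then a single tilt, with slope $a$, of
\[
F'\ \propto\ N(0,1)+\frac{1-\pi}{\pi}\,e^{-ad}\,N(d,1).
\]
A source sample much smaller than $e^{ad}$ cannot tell $F'$ from $F$.
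It therefore cannot establish that the target has two classes, however clearly the target splits into two clusters.
Hiding a small mass in a tail is an idea of \citet{bahadur1956}.
This particular alternative turns out to give the exact exponent when $d\geq2a$.
Other configurations require other alternatives.

\subsection{Separated Designs}\label{sec:design}

Fix $q\geq1$ and a differentiable, strictly convex function $V_0:\R^q\to\R$ with $\min V_0=0$ and $V_0(x)/|x|\to\infty$ as $|x|\to\infty$.
Also fix $\pi\in(0,1)$ and two distinct points $\mu_1,\mu_2\in\R^q$.
Write $\x=(x,\zeta)\in\R^q\times\R^{p-q}$.
A \emph{separated design} is a sequence $\vartheta_t\in\M$, indexed by $t\to\infty$, with the following properties.
\begin{itemize}
\item[(D1)] Under $F$, the vector $x$ has density proportional to $\exp\{-tV_0(x)\}$. The vector $\zeta$ is independent of $x$ and has an arbitrary distribution, which may depend on $t$.
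\item[(D2)] The slopes in \eqref{eq:detm} are $\bb_k=(t\nabla V_0(\mu_k),0)$.
\item[(D3)] The sizes satisfy $m\geq n$ and
\[
\frac{\log n}{t}\to\kappa\in(0,\infty),\qquad
\frac{\log(m/n)}{t}\to\gamma\in[0,\infty),\qquad
\frac{\log p}{t}\to0.
\]
\end{itemize}
Under $G_k$, the vector $x$ concentrates at the mode $\mu_k$, so the Bayes risk tends to zero.
The proportional sample sizes of \citet{liu2024} correspond to $\gamma=0$.
The statistician knows only that $\vartheta_t\in\M$.
In particular, the split $(x,\zeta)$ is unknown, and the results are unchanged by invertible affine maps of $\x$.

Define
\[
l_k(x)=V_0(\mu_k)+(x-\mu_k)\trans\nabla V_0(\mu_k)+\gamma,\qquad V_k=V_0-l_k,\qquad k=1,2.
\]
Then $V_k$ has minimum $-\gamma$, attained only at $\mu_k$.
By Laplace's method, the $x$-densities of $nF$, $m\pi_1G_1$, and $m\pi_2G_2$ are $\exp[t\{\kappa-V_j(x)\}+o(t)]$ for $j=0,1,2$, with $o(t)$ free of $x$.
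So if we put
\[
B_j(c)=\{x:V_j(x)<c\},
\]
then $B_j(\kappa)$ is the region populated by the observations of group $j$.

\section{Parameter Estimation}\label{sec:estimation}

\subsection{Empirical Likelihood Method}

The log empirical likelihood of \citet{liu2024} is
\[
\ell_{\rm EL}=\sum_{i=1}^N\log p_i+\sum_{i=n+1}^N\log\Big\{\sum_{k=1}^2\pi_k\exp(\alpha_k+\x_i\trans\bb_k)\Big\},
\]
subject to $p_i\geq0$, $\sum_ip_i=1$, and $\sum_ip_i\exp(\alpha_k+\x_i\trans\bb_k)=1$ for $k=1,2$.
With separated data the supremum may not be attained.
We therefore call any feasible parameter whose $\ell_{\rm EL}$ is within $1$ of the supremum an MELE.

For a pair $f=(f_1,f_2)$ of affine functions, let
\[
r_f=e^{f_1}+e^{f_2},\qquad \eta_f=\frac{r_f}{1+r_f},\qquad \phi_f=\frac{e^{f_1}}{r_f},
\]
\[
\ell(f)=\sum_{i\leq n}\log\{1-\eta_f(\x_i)\}+\sum_{i>n}\log\eta_f(\x_i),\qquad
\bar\pi(f)=\frac1m\sum_{i=1}^N\eta_f(\x_i)\phi_f(\x_i).
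\]
A DETM parameter determines the pair $f_k(\x)=\log(m\pi_k/n)+\alpha_k+\x\trans\bb_k$, and $\phi_f$ is its posterior probability of class~1.
We write $f^o$ for the true pair and $\wh f$ for the pair of an MELE.
The next statement is a version of the classical equivalence of retrospective and prospective likelihoods \citep{prentice1979,qin1998}.

\begin{proposition}\label{prop:el}
Every MELE satisfies $\ell(\wh f)\geq\sup_f\ell(f)-1$ and $|\wh\pi-\bar\pi(\wh f)|\leq(2/N)^{1/2}$.
\end{proposition}

\subsection{A Finite-Sample Confidence Interval}

Let $\Delta=Kp\log N$ with $K\geq2$, and let $\mathcal F=\{f:\ell(f)\geq\sup\ell-\Delta\}$.
Define $\mathcal I$ as the smallest closed interval that contains
\[
\bar\pi(f)\wedge\{1-\bar\pi(f)\}\ \pm\ (\Delta/N)^{1/2}\qquad\text{for all }f\in\mathcal F.
\]

\begin{proposition}\label{prop:coverage}
There is an absolute constant $K$ such that $\Pr_\vartheta(\omega\in\mathcal I)\geq1-1/N$ for all $p\geq1$, all $m\geq n\geq1$, and all $\vartheta\in\M$.
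\end{proposition}

From now on, $K$ is the constant supplied by the proof of this proposition.

\section{Theoretical Results}\label{sec:theory}

\subsection{The Critical Exponent}

Put $L=l_1\vee l_2$ and $U=V_1\wedge V_2$.
The data can determine the classes in three ways.

\paragraph{Both Tilts Are Visible}
Let
\begin{equation}\label{eq:I}
I_k=V_0+L+L^+-2l_k=(V_0\vee U)+2(V_k-U).
\end{equation}
By Laplace's method, the Fisher information in $\ell$ for the intercept of $f_k$ equals $\exp\{t(\kappa-\min I_k)+o(t)\}$.
We number the classes so that $\min I_1\leq\min I_2$, and set
\[
\kov=\min I_1=\min(V_0\vee U),\qquad \kappa_0=\min I_2.
\]
The source and target samples begin to overlap at $\kov$.
The second tilt becomes visible at $\kappa_0$.

\paragraph{Only One Tilt Is Visible}
Source observations at a point $z$ bound the invisible tilt from above.
Target observations at a point $y$ bound it from below, if the first tilt cannot account for them.
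Since the log tilt is affine, two such bounds on a line through $\mu_k$ can decide the class of $\mu_k$.
With $\V=\{l_2\geq l_1^+\}$ and $W=V_2+l_1^+$, define
\begin{align*}
\kappa_1&=\inf\big\{V_0(z)\vee W(y):\ y\in\V,\ z=(1-s)\mu_1+sy,\ 0\leq s\leq1\big\},\\
\kappa_2&=\inf\Big\{V_0(z)\vee W(y)\vee\frac{V_2(y)+l_1(y)+sV_1(z)}{1+s}:\ y=(1-s)\mu_2+sz\in\V,\ 0\leq s\leq1\Big\}.
\end{align*}

\paragraph{Neither Tilt Is Visible}
The two tilts then act as two half-spaces, which must cover the target sample and avoid the source sample.
Let $\kappa_3$ be the supremum of those $c>0$ for which there are two closed half-spaces such that both miss $B_0(c)$, their union contains $B_1(c)\cup B_2(c)$, and one of them contains both $\mu_1$ and $\mu_2$.
If there is no such $c$, let $\kappa_3=0$.
Note that $\kappa_3\leq\kov$.

\medskip
The critical exponent is
\begin{equation}\label{eq:kappa}
\kappa^\ast=\kappa^\circ\vee\kappa_3,\qquad\text{where}\qquad\kappa^\circ=\kappa_0\wedge(\kappa_1\vee\kappa_2).
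\end{equation}
It depends only on $V_0$, $\mu_1$, $\mu_2$, and $\gamma$.

\subsection{Statistical Inference and Classification}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\vartheta_t$ be a separated design with $\kappa<\kappa^\ast$.
There are models $\vartheta_t'\in\M$, with minority proportions $\omega_t'\to0$, such that the total variation distance between the laws of the full data under $\vartheta_t$ and $\vartheta_t'$ tends to zero.
Consequently:
\begin{itemize}
\item[(a)] An interval that covers the minority proportion with probability at least $1-\delta$ throughout $\M$ has, under $\vartheta_t$, length at least $\omega-o(1)$ with probability at least $1-2\delta-o(1)$.
\item[(b)] Every data-dependent classifier $\wh{\mathcal C}$ satisfies
\[
\mathbb E_{\vartheta_t}\err_{\vartheta_t}(\wh{\mathcal C})+\mathbb E_{\vartheta'_t}\err_{\vartheta'_t}(\wh{\mathcal C})\geq\omega-o(1),
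\]
although both Bayes risks tend to zero.
\end{itemize}
If $\kappa<\kappa^\circ$, then for any $\omega_0\in(0,\omega)$ the indistinguishable models can instead be chosen with $\omega_t'=\omega_0$ for all large $t$ and with $|\bb_1'-\bb_2'|$ of exact order $t$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $\vartheta_t$ be a separated design with $\kappa>\kappa^\ast$.
Then the length of $\mathcal I$ tends to zero in probability.
Moreover, after a possible switch of its labels, every MELE satisfies
\[
\wh\pi\to\pi,\qquad\int|\phi_{\wh f}-\phi_{f^o}|\,dG\to0
\]
in probability, and the misclassification probability of its plug-in classifier tends to zero in probability.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lower}(a) bounds the length at the design itself, not at a worst case elsewhere in the model.
Below the threshold, the likelihood ratio interval of \citet{liu2024} must either stay long at $\vartheta_t$ or undercover at one of $\vartheta_t$ and $\vartheta_t'$, and no recalibration avoids this.
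The last sentence of the theorem shows that, for $\kappa<\kappa^\circ$, it does not help to exclude very rare classes or nearly equal slopes.
\end{remark}

\begin{remark}
Overlap is not necessary for learning.
When $\kappa^\ast<\kappa<\kappa_0$, the MELE classifies consistently although the total Fisher information for one intercept tends to zero.
When $\kappa^\ast<\kappa<\kov$, the information for both intercepts tends to zero.
\end{remark}

\section{Normal Designs}\label{sec:normal}

\subsection{The Triangle of Means}

A \emph{normal design} is a separated design with $q=2$ and $V_0(x)=|x|^2/2$.
After rescaling, the three distributions of $x$ are $N(0,{\bf I})$, $N(\sqrt t\mu_1,{\bf I})$, and $N(\sqrt t\mu_2,{\bf I})$.
With standard normal $\zeta$ and an affine map, this covers three normal distributions with a common covariance in any dimension $p\geq2$.
Number the classes so that $|\mu_1|\leq|\mu_2|$, and write $a=|\mu_1|$, $b=|\mu_2|$, and $d=|\mu_2-\mu_1|$.
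Let $\rho_\ast$ be the distance from the origin to the segment $[\mu_1,\mu_2/2]$, which is a median of the triangle of means.

\begin{theorem}\label{thm:normal}
In a normal design, this numbering satisfies $\min I_1\leq\min I_2$, and $\kappa^\ast=\kappa^\circ$ for every $\gamma$.
For $\gamma=0$, the following hold.
\begin{itemize}
\item[(a)] We have $\kappa^\ast\geq\rho_\ast^2/2$, with equality if $d\geq b$.
In particular, $\kappa^\ast=0$ if and only if $0\in[\mu_1,\mu_2]$.
\item[(b)] If $\mu_1=(a,0)$ and $\mu_2=(a+d,0)$ with $a>0$, then
\[
\kappa^\ast=\begin{cases}
a^2/8+ad+d^2, & d\leq a/4,\\
2ad-d^2, & a/4\leq d\leq2a/3,\\
(2a+d)^2/8, & 2a/3\leq d\leq2a,\\
ad, & d\geq2a.
\end{cases}
\]
\end{itemize}
\end{theorem}

Part (b) describes a source at one end.
The exponent increases with $d$ and is unbounded.
Thus, once the labeled positives are biased in this direction, making the two classes easier to tell apart makes the PU problem harder.
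In the third regime, $\kappa^\ast$ exceeds even the largest pairwise overlap exponent, $(a+d)^2/8$.

Part (a) covers a source in the middle, where $\kappa^\ast$ can vanish although all three pairwise overlap exponents are positive.
This suggests why the DETM could classify the mobile phone data perfectly.
Those data are not normal, so we offer this only as an interpretation.

\subsection{The Simulation Design of Liu et al.}

Fix a rational $\tau\in[0,1)$, and let $p\to\infty$ through values for which $\tau p$ is an integer.
Consider
\begin{equation}\label{eq:sim}
F=N({\bf 0}_p,{\bf I}),\qquad G_1=N\big(({\bf 1}_{\tau p},{\bf 0}_{p-\tau p}),{\bf I}\big),\qquad G_2=N({\bf 1}_p,{\bf I}).
\end{equation}
\citet{liu2024} use $p=15$, $\tau p\in\{0,\dots,7\}$, and $m=n$.
Under (D3), this is a normal design with $t=p$, $\mu_1=(\sqrt\tau,0)$, and $\mu_2=(\sqrt\tau,\sqrt{1-\tau})$.

\begin{theorem}\label{thm:sim}
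Consider the design \eqref{eq:sim}.
\begin{itemize}
\item[(a)] If $\gamma=0$, then $\kappa^\ast=\tau(1-\tau)/2$ for $\tau\leq1/2$, and $\kappa^\ast=1/8$ for $\tau\geq1/2$.
\item[(b)] For every $\gamma\geq0$,
\[
\kappa^\ast\geq\frac{\tau(1-\tau)}{2(1+3\tau)},
\]
with equality if $\gamma\geq2$.
\end{itemize}
\end{theorem}

Apart from $F$, the DETM has only $2p+1$ free parameters.
Yet shifting any fixed fraction $\tau\in(0,1)$ of the features makes the required number of labels exponential in $p$, for every value of $\gamma$.
There is no conflict with the good numerical results reported at $p=15$, where $\kappa^\ast p<2$.

\section{Concluding Remarks}\label{sec:conclusion}

For separated log-concave designs, the MELE has the best sample size exponent available to procedures that are valid throughout the DETM.
The exponent is the price of leaving the source distribution unrestricted.
Our competing source distributions need not be log-concave, so a method that assumes normality or a shape constraint may need far fewer observations, at the cost of validity elsewhere in the model.

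Three questions remain open.
We do not treat the critical case $\kappa=\kappa^\ast$.
Above the threshold we prove consistency, but we do not locate the sample size at which the root-$N$ approximation becomes accurate.
Finally, Theorem~\ref{thm:upper} concerns near-global maximizers, and it does not assert that the EM algorithm finds one.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

Write $r=r_{f^o}=m\,dG/(n\,dF)$, $\eta=\eta_{f^o}$, and $M=(nF+mG)/N$, so that $dM=(n/N)(1+r)\,dF$.
All proofs use the discrepancy
\[
D(f)=\int\frac{(\sqrt{r_f}-\sqrt r)^2}{1+r_f}\,dF.
\]
Let $h(u,v)=1-\sqrt{uv}-\sqrt{(1-u)(1-v)}$ and $h_f=h(\eta_f,\eta)\in[0,1]$.
Direct calculation gives $h_f(2-h_f)=(\sqrt{r_f}-\sqrt r)^2/\{(1+r)(1+r_f)\}$.
Hence
\begin{equation}\label{eq:hell}
nD(f)/2\ \leq\ N\int h_f\,dM\ \leq\ nD(f).
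\end{equation}
In a separated design, the $x$-density of $F$ is $e^{-tV_0+o(t)}$ and $f_k^o=tl_k+o(t)$, uniformly in $x$.
Also,
\begin{equation}\label{eq:modes}
l_1(\mu_1)>l_2(\mu_1),\qquad l_2(\mu_2)>l_1(\mu_2),\qquad l_k(\mu_k)\geq0.
\end{equation}

\section{Proofs of Propositions \ref{prop:el} and \ref{prop:coverage}}

\begin{proof}[Proof of Proposition~\ref{prop:el}]
For a feasible parameter with pair $f$, put $w_i=np_i\{1+r_f(\x_i)\}/N$.
The constraints give $\sum_iw_i=1$ and $\pi=(N/m)\sum_iw_i\eta_f(\x_i)\phi_f(\x_i)$.
Furthermore,
\[
\ell_{\rm EL}+n\log n+m\log m=\ell(f)+\sum_i\log(Nw_i),
\]
and the last sum is nonpositive.

Conversely, take any $f$ and add to both components the constant that maximizes $\ell$.
Then $\sum_i\eta_f(\x_i)=m$.
The choices $p_i=\{1-\eta_f(\x_i)\}/n$ and $\pi=\bar\pi(f)$ now give a feasible parameter with pair $f$ and $w_i=1/N$.
So the supremum of the left side of the display equals $\sup\ell$.

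An MELE therefore has $\ell(\wh f)\geq\sup\ell-1$ and $\sum_i\log(Nw_i)\geq-1$.
By Pinsker's inequality, its weights are within total variation distance $(2N)^{-1/2}$ of the uniform weights.
The bound on $\wh\pi$ follows because $N/m\leq2$.
\end{proof}

The next lemma combines the likelihood ratio argument of \citet{wong1995} with a count that does not depend on $F$.

\begin{lemma}\label{lem:lik}
There is an absolute constant $K\geq2$ such that, for every $\vartheta\in\M$ and $m\geq n\geq1$, the following hold simultaneously for all $f$ with probability at least $1-1/N$:
\begin{align}
\ell(f)-\ell(f^o)&\leq\Delta-nD(f)/2,\label{eq:lik1}\\
\Big|\bar\pi(f)-\int\phi_f\,dG\Big|&\leq(\Delta/N)^{1/2}+2D(f)^{1/2}.\label{eq:lik2}
\end{align}
\end{lemma}

\begin{proof}
Let $(\x_i,S_i)$ be independent pairs with $\x_i\sim M$ and $\Pr(S_i=1\mid\x_i)=\eta(\x_i)$, where $S_i=1$ marks a target observation.
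Conditionally on $\sum_iS_i=m$, these are the PU data up to ordering.
The conditioning event is the mode of a binomial distribution, so its probability is at least $1/(N+1)$.
It suffices to prove the claim for independent pairs with failure probability $3N^{-5}$.
Below, $C$ denotes absolute constants and $M_N$ is the empirical distribution of the $\x_i$.

Truncate each $f_k$ at $\pm\lceil2\log N\rceil$ and round it down to a multiple of $N^{-2}$.
Let $\wt\eta_f$ be the resulting version of $\eta_f$, and let $\wt h_f=h(\wt\eta_f,\eta)$.
Then $|\wt\eta_f-\eta_f|\leq4N^{-2}$ and $|\wt h_f-h_f|\leq4/N$ everywhere.
Apply Sauer's lemma to the half-spaces $\{(\x,u):f_k(\x)\geq u\}$, with $u$ ranging over the rounding grid.
It shows that $\wt\eta_f$ takes at most $N^{Cp}$ vectors of values on any $2N$ points.
Thus the sets $\{\wt h_f>u\}$ and $\{\wt\eta_f>u,\ \phi_f>v\}$, over all $f,u,v$, pick out at most $\mathcal S=N^{Cp}$ subsets of any $2N$ points.

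We use the Vapnik--Chervonenkis relative deviation inequalities \citep[Theorem~5.1]{boucheron2005}.
They state that, with probability at least $1-2\delta$, every set $E$ in such a class satisfies
\[
|M(E)-M_N(E)|\leq\epsilon\{M(E)\vee M_N(E)\}^{1/2},\qquad\epsilon^2=4\log(4\mathcal S/\delta)/N.
\]
In particular, $M(E)\leq2M_N(E)+\epsilon^2$ and $|M(E)-M_N(E)|\leq\epsilon$.
Take $\delta=N^{-5}$ and integrate over $u,v\in[0,1]$ to obtain, for all $f$,
\begin{equation}\label{eq:vc}
N\int h_f\,dM\leq2\sum_i\wt h_f(\x_i)+Cp\log N,\qquad
\Big|\int\eta_f\phi_f\,d(M_N-M)\Big|\leq\Big(\frac{Cp\log N}{N}\Big)^{1/2}.
\end{equation}

Now condition on the $\x_i$ and fix one of the vectors $(\wt\eta_i)_{i\leq N}$.
For every $f$ giving this vector, the $i$th likelihood factor is at most $Z_i=\wt\eta_i^{S_i}(1-\wt\eta_i)^{1-S_i}+4N^{-2}$.
If $Z_i^o$ is the true factor, then
\[
\mathbb E(Z_i/Z_i^o)^{1/2}\leq1-\wt h_f(\x_i)+4/N.
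\]
Markov's inequality and a union bound over the vectors show that, with probability at least $1-N^{-5}$,
\[
\ell(f)-\ell(f^o)\leq Cp\log N-2\sum_i\wt h_f(\x_i)\qquad\text{for all }f.
\]
Together with \eqref{eq:hell} and \eqref{eq:vc}, this proves \eqref{eq:lik1}.

Finally, $\bar\pi(f)=(N/m)\int\eta_f\phi_f\,dM_N$ and $\int\phi_f\,dG=(N/m)\int\eta\phi_f\,dM$.
Since $|\eta_f-\eta|\leq(2h_f)^{1/2}$ and $2n\leq N$, \eqref{eq:hell} gives $\int|\eta_f-\eta|\,dM\leq D(f)^{1/2}$.
Then \eqref{eq:lik2} follows from \eqref{eq:vc} and $N/m\leq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coverage}]
On the event of Lemma~\ref{lem:lik}, \eqref{eq:lik1} gives $f^o\in\mathcal F$, and \eqref{eq:lik2} gives $|\bar\pi(f^o)-\pi|\leq(\Delta/N)^{1/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method, with pairs $f$ that do not depend on $\zeta$.

\paragraph{Step 1: From a pair to a model}
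Given $f$, define probability measures by $dF'\propto(1-\eta_f)\,dM$, $dG'\propto\eta_f\,dM$, and $dG_k'\propto e^{f_k}dF'$.
Since $dG'\propto r_f\,dF'$, they form a member of $\M$ with $\pi'=\int\phi_f\,dG'$.

In $L^2(M)$, we have $\|\sqrt{1-\eta}\|^2=n/N$, $\|\sqrt\eta\|^2=m/N$, and
\[
\|\sqrt{1-\eta_f}-\sqrt{1-\eta}\|^2+\|\sqrt{\eta_f}-\sqrt\eta\|^2=2\int h_f\,dM.
\]
The distance between $u/\|u\|$ and $v/\|v\|$ is at most $2\|u-v\|/\|v\|$.
So \eqref{eq:hell} yields
\[
n\int(\sqrt{dF'}-\sqrt{dF})^2+m\int(\sqrt{dG'}-\sqrt{dG})^2\leq8nD(f).
\]
Squared Hellinger distance is subadditive over products.
Hence, if $nD(f)\to0$, the two laws of the data merge in total variation, and $\pi'=\int\phi_f\,dG+o(1)$.

The integrand of $D(f)$ is at most $(r_f+r)/(1+r_f)\leq1+r$.
By superlinear growth, for every $c$ there is a fixed ball outside which it contributes at most $e^{-ct}$ for large $t$, whatever $f$ is.
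Pointwise bounds on that ball will therefore suffice.

\paragraph{Step 2: Tilts that cannot be detected}
In Steps 2--4, assume $\kappa<\kappa^\circ$ and fix $c\in(\kappa,\kappa^\circ)$.
Define two compact convex sets and a convex function by
\[
\bar B=\{V_0\leq c\},\qquad\bar A=\V\cap\{W\leq c\},\qquad
u=(V_0-c)\vee\tfrac12(V_0-c+l_1+l_1^+).
\]
Call an affine function $g$ \emph{admissible} if $g\leq u$ on $\bar B$ and $g\geq c-V_2$ on $\bar A$.
The admissible functions form a convex set.

This set contains $l_2$, because $I_2>c$ everywhere.
Indeed, at a point of $\bar B$ with $l_2\geq l_1$, we have $I_2=V_0\vee V_2$, so $V_2>c$ and $l_2<V_0-c$.
At a point with $l_2<l_1$, the inequality $I_2>c$ reads $2l_2<V_0-c+l_1+l_1^+$.
On $\V$, we have $V_0=I_2>c$, so $l_2>c-V_2$.

Take $f=(f_1^o,tg)$.
We have $(\sqrt{r_f}-\sqrt r)^2\leq(r_f-r)^2/(r_f+r)$ and $|r_f-r|\leq e^{tg}\vee e^{f_2^o}$.
Thus the integrand of $D(f)$ with respect to $dx$ is at most $\exp\{-tJ_g+o(t)\}$, uniformly in $x$ and $g$, where
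\[
J_g=V_0+(L\vee g)+(l_1^+\vee g)-2(l_2\vee g).
\]
If $g$ is admissible, then $J_g\geq c$ at every point, as three cases show.
\begin{itemize}
\item If $g\geq l_2$, then $J_g\geq V_0+\max\{0,-g,l_1+l_1^+-2g\}$. This exceeds $c$ outside $\bar B$, and it is at least $c$ on $\bar B$ because $g\leq u$.
\item If $g<l_2$ and the point is outside $\V$, then $L^+=l_1^+$, so $J_g\geq I_2>c$.
\item If $g<l_2$ and the point is in $\V$, then $J_g=W\vee(V_2+g)\geq c$.
\end{itemize}
On a fixed ball, $J_g$ is Lipschitz in the coefficients of $g$.
Since $c>\kappa$, every admissible function has an open neighborhood on which $nD(f_1^o,tg)\to0$ uniformly in $g$.

\paragraph{Step 3: An admissible tilt that changes a label}
Write $\Gamma=g-l_1$.
We claim that some admissible $g$ has $\Gamma(\mu_1)\geq0$ or $\Gamma(\mu_2)\leq0$.
If $\bar A$ is empty, a large negative constant will do.
Otherwise, recall that $c<\kappa_1$ or $c<\kappa_2$.

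If $c<\kappa_1$, the convex hull of $\bar A\cup\{\mu_1\}$ misses $\bar B$.
Some affine function is positive on this hull and negative on $\bar B$.
A large multiple of it is admissible and has $\Gamma(\mu_1)\geq0$.

If $c<\kappa_2$, consider the following convex subsets of $\R^{q+1}$:
\begin{align*}
\mathcal K_+&=\mathrm{conv}\big[\{(z,v):z\in\bar B,\ v\geq u(z)-l_1(z)\}\cup\{(\mu_2,v):v\geq0\}\big],\\
\mathcal K_-&=\{(y,v):y\in\bar A,\ v\leq c-V_2(y)-l_1(y)\}.
\end{align*}
A common point would give $y=(1-s)\mu_2+sz$ with $y\in\bar A$, $z\in\bar B$, and
\[
c-V_2(y)-l_1(y)\geq s\{u(z)-l_1(z)\}\geq s\{V_1(z)-c\}.
\]
This would imply $\kappa_2\leq c$, so the two sets are disjoint.
The set $\mathcal K_+$ is a compact set plus an upward ray, and $\mathcal K_-$ is a compact set plus a downward ray.
Their difference is therefore closed, and a hyperplane separates them with a positive gap.
By compactness, a small rotation makes it nonvertical if necessary, with $\mathcal K_+$ above it.
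Let $\Gamma$ be the affine function with this graph.
Then $l_1+\Gamma$ is admissible and $\Gamma(\mu_2)\leq0$.

\paragraph{Step 4: Adjusting the proportion}
For $g=l_2$, \eqref{eq:modes} gives $\Gamma(\mu_1)<0<\Gamma(\mu_2)$.
Move along the segment from $l_2$ to the function of Step~3, and stop when one of these inequalities first becomes an equality.
After a small perturbation within the neighborhood from Step~2, exactly one is an equality, say at $\mu_k$, and the other is still strict.
In particular, $\nabla\Gamma\neq0$.

For a small fixed $\epsilon>0$, the pairs $(f_1^o,t(g+v))$ satisfy $nD\to0$ uniformly in $|v|\leq\epsilon$.
At one end of this range, $\Gamma+v$ is negative at $\mu_1$ and positive at $\mu_2$, so $\pi_k'\to\pi_k$.
At the other end, both modes are assigned to the other class, so $\pi_k'\to0$.
The latter choice gives $\omega_t'\to0$.
Since $\pi'_k$ is continuous in $v$, an intermediate choice gives $\pi_k'=\omega_0$ for all large $t$.
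In each case, $|\bb_1'-\bb_2'|=t|\nabla\Gamma|$.

\paragraph{Step 5: The case $\kappa<\kappa_3$}
Choose $\kappa<c<c'<\kappa_3$.
Let $\{\xi_1\geq0\}$ and $\{\xi_2\geq0\}$ be half-spaces as in the definition of $\kappa_3$ at level $c'$, with both modes in the first.
After adding a small constant to each $\xi_j$, both are negative on $\{V_0\leq c\}$, their maximum is positive on $\{U\leq c\}$, and $\xi_1$ is positive at both modes.

Put $g_j=\lambda_j\xi_j$, with $\lambda_2$ large and then $\lambda_1$ much larger.
Then $g_1\vee g_2\leq-c$ on $\{V_0\leq c\}$, $g_1\vee g_2\geq c+\gamma$ on $\{U\leq c\}$, and $g_1>g_2$ at both modes.
For $f=(tg_1,tg_2)$, the integrand of $D(f)$ with respect to $dx$ is at most
\[
e^{o(t)}\Big\{e^{-tV_0}\frac{r_f}{1+r_f}+\frac{e^{-tU}}{1+r_f}\Big\}\leq e^{-ct+o(t)},
\]
because $V_0\geq0$ and $U\geq-\gamma$.
Hence $nD(f)\to0$ and $\pi'\to1$.

\paragraph{Step 6: The consequences}
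Under $\vartheta_t$, an interval as in (a) contains $\omega$ with probability at least $1-\delta$, and it contains $\omega_t'$ with probability at least $1-\delta-o(1)$.
This proves (a).

For (b), let $\wh\omega$ be the smaller of the $G$-probabilities of the two decision regions of $\wh{\mathcal C}$.
Then $\err_{\vartheta_t}(\wh{\mathcal C})\geq\omega-\wh\omega$.
Since $G'$ and $G$ merge in total variation, we also have $\err_{\vartheta_t'}(\wh{\mathcal C})\geq\wh\omega-\omega_t'-o(1)$.
The two expectations of $\wh\omega$ differ by $o(1)$, and adding the inequalities proves (b). \qed

\section{Proof of Theorem \ref{thm:upper}}

The main step is deterministic and places no bound on the coefficients of $f$.

\begin{lemma}\label{lem:rigid}
Consider a separated design with $p=q$, and let $c'>\kappa^\ast$.
There is $\epsilon>0$ such that, for all large $t$, every pair $f$ with $D(f)\leq e^{-c't}$ has the following property after a possible switch of its components:
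\[
f_1-f_2\geq\epsilon t\ \text{ on }\{|x-\mu_1|\leq\epsilon\},\qquad
f_2-f_1\geq\epsilon t\ \text{ on }\{|x-\mu_2|\leq\epsilon\}.
\]
\end{lemma}

\begin{proof}
It suffices to show that every sequence of such pairs, with $t\to\infty$, has a subsequence on which the property holds for some $\epsilon>0$.
We pass to subsequences freely.
Fix $c\in(\kappa^\ast,c')$, and write $B_j=B_j(c)$, $g_j=f_j/t$, and $\bar g=g_1\vee g_2$.

We will use a simple fact about affine functions.
Suppose that the upper limit of a sequence of them is bounded above by a continuous function, almost everywhere on an open set.
Then the bound holds locally uniformly on that set, since every point is interior to an arbitrarily small simplex whose vertices satisfy it.
The same is true for lower bounds on the lower limit.

\paragraph{Step 1: Pointwise bounds}
Let $E_t$ be the set on which the inequality
\begin{equation}\label{eq:point}
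|\sqrt{r_f}-\sqrt r|\leq\tfrac12e^{t(V_0-c)/2}(1+r_f)^{1/2}
\end{equation}
fails.
By Markov's inequality, its Lebesgue measure is at most $e^{-(c'-c)t+o(t)}$.
Along a subsequence these measures are summable, so almost every point is eventually outside $E_t$.

On $B_0\setminus E_t$, the bound $(1+r_f)^{1/2}\leq1+\sqrt r+|\sqrt{r_f}-\sqrt r|$ turns \eqref{eq:point} into
\begin{equation}\label{eq:point2}
|\sqrt{r_f}-\sqrt r|\leq e^{t(V_0-c)/2}(1+\sqrt r).
\end{equation}
At any point outside $E_t$, \eqref{eq:point} also shows that either $r_f\geq r/4$ or $1+r_f\geq re^{t(c-V_0)}=e^{t(c-U)+o(t)}$.
Since $r=e^{tL+o(t)}$ and $r_f=e^{t\bar g+O(1)}$, we obtain, almost everywhere,
\begin{align}
\limsup\bar g&\leq L\vee(V_0-c)&&\text{on }B_0,\label{eq:up}\\
\liminf\bar g&\geq L\wedge(c-U)&&\text{on }B_1\cup B_2.\label{eq:low}
\end{align}

\paragraph{Step 2: A visible tilt is recovered}
We show that if $\min I_k<c$, then $g_j\to l_k$ for some $j$ along a subsequence.
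The $k$th tilt may be exponentially smaller than the other one throughout the informative region.
We therefore remove the unwanted exponentials by difference operators, as in Prony's method.

Choose a closed ball $Q$ of positive radius on which $I_k<c$.
By \eqref{eq:I}, $V_0\vee U<c$ on $Q$.
On $Q\setminus E_t$, \eqref{eq:point2} gives
\[
|(r_f/r)^{1/2}-1|\leq\exp[t\{(V_0\vee U)-c\}/2+o(t)]\to0.
\]
Since $L-l_k=V_k-U$, it follows that $|r_f-r|e^{-f_k^o}\leq\exp\{t(I_k-c)/2+o(t)\}$ there.
Put $\psi_j=(f_j-f_k^o)/t$ for $j=1,2$, and $\psi_3=(f_{3-k}^o-f_k^o)/t$.
We have shown that
\begin{equation}\label{eq:three}
e^{t\psi_1}+e^{t\psi_2}-e^{t\psi_3}=1+o(1)\qquad\text{uniformly on }Q\setminus E_t.
\end{equation}

Along a subsequence, each $|\nabla\psi_j|$ either tends to zero or is bounded away from zero.
Call the index $j$ slow or fast accordingly.
Index $3$ is fast, because $\nabla l_1\neq\nabla l_2$.
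For each fast $j$, define
\[
v_j=-\frac{\nabla\psi_j}{t|\nabla\psi_j|^2}=O(1/t),\qquad
T_j\varphi(x)=\frac{\varphi(x+v_j)-e^{-1}\varphi(x)}{1-e^{-1}}.
\]
The operator $T_j$ fixes constants, and every $e^{t\psi_i}$ is an eigenfunction of it.
The eigenvalue is $0$ if $i=j$, and it is $1+o(1)$ if $i$ is slow.

Because the measure of $E_t$ tends to zero, there is a point $x_t$ which, together with all its translates by sums of distinct $v_j$, lies in $Q\setminus E_t$.
Applying the product of the operators $T_j$ to \eqref{eq:three} at $x_t$ yields
\[
\sum_{i\text{ slow}}\{1+o(1)\}e^{t\psi_i(x_t)}=1+o(1).
\]
The sum has at most two terms, and they are positive.
So along a subsequence, some slow $i\in\{1,2\}$ has $t\psi_i(x_t)=O(1)$.
Then $\psi_i\to0$, which means $g_i\to l_k$.

\paragraph{Step 3: The case $c>\kappa_0$}
Step~2 applies to both classes.
Since $l_1\neq l_2$, after a switch we have $g_1\to l_1$ and $g_2\to l_2$.
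The conclusion follows from \eqref{eq:modes}.

\paragraph{Step 4: The case $\kov<c\leq\kappa_0$}
Here $c>\kappa_1\vee\kappa_2$, and by Step~2 we may assume $g_1\to l_1$.
Let $\Gamma=g_2-l_1$ and $A=\V\cap\{W<c\}$.

At a point of $B_0$ with $l_2\geq l_1$, we have $V_0\vee V_2=I_2\geq c$, and hence $l_2\leq V_0-c<0$.
Thus $B_0$ misses $\V$, and the right side of \eqref{eq:up} equals $l_1\vee(V_0-c)$.
On the boundary of $\V$ we have $W=V_0\geq c$, so $A$ is open.
On $A$ we have $U=V_2$ and $L=V_0-V_2\geq c-V_2>l_1^+$.
Since $g_1\to l_1$, the lower bound \eqref{eq:low} must hold for $g_2$ there.
Therefore, locally uniformly,
\begin{equation}\label{eq:Gamma}
\limsup\Gamma\leq(V_1-c)^+\ \text{ on }B_0,\qquad
\liminf\Gamma\geq c-V_2-l_1\ \text{ on }A.
\end{equation}
Note that $c-V_2-l_1>l_1^-$ on $A$.

Since $c>\kappa_1$, there are $y\in A$ and $z=(1-s)\mu_1+sy\in B_0$.
We have $s<1$ because $A$ misses $B_0$, and we may take $s>0$ because $B_0$ is open.
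Using $V_0(z)<c$ and $l_1(\mu_1)\geq0$, we get
\[
\{V_1(z)-c\}^+\leq l_1^-(z)\leq s\,l_1^-(y)<s\{c-V_2(y)-l_1(y)\}.
\]
Now $(1-s)\Gamma(x)=\Gamma\{(1-s)x+sy\}-s\Gamma(y)$.
By \eqref{eq:Gamma}, $\Gamma$ is eventually below a negative constant on a neighborhood of $\mu_1$.

Since $c>\kappa_2$, there are also $z\in B_0$ and $y=(1-s)\mu_2+sz\in A$, again with $s<1$, such that
\[
c-V_2(y)-l_1(y)>s\{V_1(z)-c\}^+.
\]
The positive part may be inserted because the left side is positive.
Now $(1-s)\Gamma(x)=\Gamma\{(1-s)x+sz\}-s\Gamma(z)$.
By \eqref{eq:Gamma}, $\Gamma$ is eventually above a positive constant on a neighborhood of $\mu_2$.
The conclusion follows because $g_2-g_1=\Gamma+o(1)$ locally uniformly.

\paragraph{Step 5: The case $c\leq\kov$}
Now $B_0$ misses $B_1\cup B_2$.
The right side of \eqref{eq:up} is $V_0-c<0$, and that of \eqref{eq:low} is $c-U>0$.
Divide each $g_j$ by the norm of its coefficients, and pass to a nonzero affine limit $\xi_j$.
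Then $\xi_j\leq0$ on the open set $B_0$, so $\xi_j<0$ there.
Also, $\xi_1\vee\xi_2\geq0$ on $B_1\cup B_2$.

Each set $\{\xi_j\geq0\}$ is empty or is a closed half-space that misses $B_0$, and together they cover $B_1\cup B_2$.
Since $c>\kappa_3$, neither contains both modes.
(If one is empty, apply the definition of $\kappa_3$ to two copies of the other.)
After a switch, $\xi_2(\mu_1)<0$ and $\xi_1(\mu_2)<0$.
On a neighborhood of $\mu_1$, we eventually have $g_2\leq0$.
Hence \eqref{eq:low} applies to $g_1$ there, and it holds locally uniformly.
The same argument applies at $\mu_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:lik}.
By \eqref{eq:lik1} and (D3), every $f\in\mathcal F$ satisfies $D(f)\leq4\Delta/n=e^{-\kappa t+o(t)}$.
By (D1) and (D2), $D(f)$ is the average over $\zeta$ of the $q$-dimensional discrepancy of $f(\cdot,\zeta)$.
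Fix $c'\in(\kappa^\ast,\kappa)$.
Markov's inequality shows that Lemma~\ref{lem:rigid} applies to $f(\cdot,\zeta)$ outside a set of $\zeta$ whose probability is $o(1)$, uniformly in $f\in\mathcal F$.

Whether the lemma requires a switch is determined by the sign of
\[
(f_1-f_2)(\mu_1,\zeta)-(f_1-f_2)(\mu_2,\zeta),
\]
which does not depend on $\zeta$.
Under $G_k$, the vector $x$ concentrates at $\mu_k$, and $\zeta$ has the same law as under $F$.
Thus, after a single possible switch,
\begin{equation}\label{eq:final}
\int(1-\phi_f)\,dG_1+\int\phi_f\,dG_2\to0\qquad\text{uniformly in }f\in\mathcal F.
\end{equation}
By \eqref{eq:lik2}, $\bar\pi(f)\wedge\{1-\bar\pi(f)\}\to\omega$ uniformly on $\mathcal F$, so the length of $\mathcal I$ tends to zero.

Proposition~\ref{prop:el} shows that $\wh f\in\mathcal F$ and, with \eqref{eq:lik2}, that $\wh\pi\to\pi$ after the switch.
The true pair satisfies \eqref{eq:final} without a switch, which gives the $L_1$ convergence.
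The error of the plug-in classifier is at most twice the left side of \eqref{eq:final}.
\end{proof}

\section{Proofs of Theorems \ref{thm:normal} and \ref{thm:sim}}

In a normal design, $l_k(x)=\mu_k\trans x-|\mu_k|^2/2+\gamma$ and $V_k(x)=|x-\mu_k|^2/2-\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Given $x$, let $x'\in[0,\mu_1]$ have norm $|x|\wedge a$.
Then $V_1(x')\leq V_2(x')$, $V_0(x')\leq V_0(x)$, and $V_1(x')\leq V_2(x)$.
So $I_1(x')\leq V_0(x)\vee V_2(x)\leq I_2(x)$, which justifies the numbering.

\paragraph{The identity $\kappa^\ast=\kappa^\circ$}
Since $\kappa_3\leq\kov\leq\kappa_0$, it suffices to show $\kappa_3\leq\kappa_1$.
Suppose that $\kappa_1<c<\kappa_3$.
Let $\rho=\sqrt{2c}$ be the radius of $B_0(c)$, and let $R=\sqrt{2(c+\gamma)}$ be the radius of the other two discs.
Put $\chi(s)=|(1-s)\mu_1+s\mu_2|$.
From $c>\kappa_1$ and $W\geq V_2$, some $s\in[0,1]$ has $\chi(s)<\rho+sR$.
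Because $a\leq b$, the value $s'=s\wedge(1-s)$ has $\chi(s')\leq\chi(s)<\rho+(1-s')R$.
These two inequalities imply that
\begin{equation}\label{eq:dagger}
\text{no unit vector $e$ has }\min_ke\trans\mu_k\geq\rho\ \text{ and }\ \max_ke\trans\mu_k\geq\rho+R.
\end{equation}

Enlarge the half-planes given by $c<\kappa_3$ to $\{e\trans x\geq\rho\}$ and $\{\tilde e\trans x\geq\rho\}$, where $e$ and $\tilde e$ are unit vectors and the first contains both modes.
By \eqref{eq:dagger}, $\rho\leq e\trans\mu_k<\rho+R$ for both $k$.
Choose a unit vector $v\perp e$ with $\tilde e\trans v\leq0$.
The set $B_0(c)+[0,\infty)v$ misses both half-planes, and hence both target discs.
Each $\mu_k$ is therefore at distance at least $\rho+R$ from the ray $[0,\infty)v$.
This forces $v\trans\mu_k<0$ and $|\mu_k|\geq\rho+R$.
Rotate $e$ toward $-v$ until it first points at one of the modes.
Both inner products $e\trans\mu_k$ increase during the rotation, and the final vector contradicts \eqref{eq:dagger}.

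\paragraph{Part (a)}
We have $\kappa_0\geq\min(V_0\vee V_2)=b^2/8\geq\rho_\ast^2/2$.
Suppose that $z=(1-s)\mu_1+sy$ with $|z|\leq\rho$ and $|y-\mu_2|\leq\rho$.
Then $\{(1-s)\mu_1+s\mu_2\}/(1+s)$ is a point of $[\mu_1,\mu_2/2]$ with norm at most $\rho$.
Hence $\kappa_1\geq\rho_\ast^2/2$, and the lower bound follows.

Let $z_\ast$ be the point of $[\mu_1,\mu_2/2]$ nearest to the origin, and let $y_\ast=\mu_2-z_\ast$.
Then $z_\ast\in[\mu_1,y_\ast]$ and $V_0(z_\ast)=V_2(y_\ast)=\rho_\ast^2/2$.
Also, $l_2(y_\ast)=b^2/2-\mu_2\trans z_\ast\geq0$ because $|z_\ast|\leq b/2$.
Consequently,
\begin{equation}\label{eq:median}
l_1(y_\ast)\leq0\quad\text{implies}\quad\kappa_1=\rho_\ast^2/2.
\end{equation}
If $d\geq b$, then $l_1(\mu_2)=(b^2-d^2)/2\leq0$.
Since $\mu_1\trans z_\ast\geq|z_\ast|^2$, we get $l_1(y_\ast)\leq0$.
The choice $s=0$, $z=0$, $y=\mu_2$ shows that $\kappa_2=0$, so $\kappa^\ast=\rho_\ast^2/2$.
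Finally, $\rho_\ast=0$ exactly when $0\in[\mu_1,\mu_2]$, and in that case $d=a+b\geq b$.

\paragraph{Part (b)}
Projection onto the first axis preserves all constraints and does not increase any objective, so we work on the line.
The function $I_2$ decreases to the left of $a/2$ and increases to the right of $a+d/2$.
Between these points it equals $x^2/2+2d(a+d/2-x)$.
Its minimizer is thus the point of $[a/2,a+d/2]$ nearest to $2d$.
So $\kappa_0$ is given by the first three expressions in (b), and the third is valid for all $d\geq2a/3$.

On $\V=[a+d/2,\infty)$, we have $W(y)=ad+(y-d)^2/2$.
If $d\leq2a$, then $\kappa_1\geq\min_\V W=(2a+d)^2/8\geq\kappa_0$, and so $\kappa^\ast=\kappa_0$.
If $d\geq2a$, then $\min_\V W=ad$.
The choice $y=d$, $z=a$ is feasible for both $\kappa_1$ and $\kappa_2$, and it gives $\kappa_1=\kappa_2=ad\leq\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
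Here $\mu_1=(a,0)$ and $\mu_2=(a,d)$, with $a^2=\tau$, $d^2=1-\tau$, and $b=1$.

\paragraph{Part (a)}
Both $l_k$ vanish at $\mu_2/2$, so $I_2(\mu_2/2)=1/8$ and $\kappa_0=1/8$.
Suppose that $\tau\geq1/2$.
Then $\mu_1$ and $\V$ both lie in $\{\mu_2\trans x\geq1/2\}$.
Hence $\kappa_1\geq1/8$ and $\kappa^\ast=1/8$.

Suppose that $\tau\leq1/2$.
Then $z_\ast=(ad^2,a^2d)$, $\rho_\ast=ad$, and $l_1(y_\ast)=a^4-a^2/2\leq0$.
By \eqref{eq:median}, $\kappa_1=a^2d^2/2\leq1/8$.
For $\kappa_2$, take $z=a^2\mu_2$ and $y=d^2\mu_2\in[z,\mu_2]$.
We have $l_2(y)=d^2-1/2\geq l_1(y)=a^2(d^2-1/2)\geq0$, so $y\in\V$.
Moreover,
\[
V_0(z)=a^4/2\leq a^2d^2/2,\qquad V_1(z)=W(y)=V_2(y)+l_1(y)=a^2d^2/2.
\]
Thus $\kappa_2\leq\kappa_1$ and $\kappa^\ast=a^2d^2/2$.

\paragraph{Part (b)}
Let $\nu=(0,d)$, and let $z$ be the point of $[\mu_1,\nu/2]$ nearest to the origin.
Put
\[
\underline\kappa=\frac{|z|^2}{2}=\frac{a^2d^2}{2(4a^2+d^2)}=\frac{\tau(1-\tau)}{2(1+3\tau)}.
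\]
For every $\gamma$, we have $W(x)\geq V_2(x)+l_1(x)=|x-\nu|^2/2$.
The argument for Theorem~\ref{thm:normal}(a), with $\nu$ in place of $\mu_2$, gives $\kappa_1\geq\underline\kappa$.
Also,
\[
I_2(x)\geq|x|^2/2+2d(d/2-x_2)^+\geq d^2/8\geq\underline\kappa.
\]
This proves the lower bound.

If $\gamma\geq2$, then $l_1>0$ on the strip $\{|x_1|\leq1\}$.
Within this strip, $\V=\{x_2\geq d/2\}$, $W(x)=|x-\nu|^2/2$, and $V_1\leq V_0$.
The points $z$ and $y=\nu-z$ lie in the strip and show that $\kappa_1\leq\underline\kappa$.
Reflection in the line $\{x_2=d/2\}$ exchanges $\mu_1$ with $\mu_2$, and $0$ with $\nu$.
Let $y'$ and $z'$ be the images of $z$ and $y$, respectively.
Then $y'\in\V\cap[\mu_2,z']$ and $V_0(z')=W(y')=\underline\kappa$.
Hence $\kappa_2\leq\underline\kappa$, and equality follows.
\end{proof}

\end{document}
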